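# Minimax Excess Risk and Generalization Error of $m$-Batch Gradient Methods on Fixed-Point Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately convex, Lipschitz, and smooth losses can be learned when gradients are evaluated at fixed-point parameters. Let $\rho$ be the diameter of a grid cell, and suppose the data form $m$ batches of $n$ samples, each of which may be queried repeatedly. We show that the dimension-free minimax excess risk is
$$\widetilde\Theta\big(\rho^{2m/(m+1)}+(mn)^{-1/2}\big).$$
The cost of rounding thus falls through the sequence $\rho,\rho^{4/3},\rho^{3/2},\dots$ as the same data are split into more batches, although splitting gives no gain on real parameters. Gradient descent with stochastic rounding and staged weight decay attains this rate. The lower bound holds for every randomized first-order algorithm, even with exact gradients and unlimited internal precision. Consequently, using all but $O(\log b)$ of $b$ bits per weight takes $\Theta(b/\log b)$ batches. We also prove that training to loss $\varepsilon$ can force generalization error $(\rho^2/\varepsilon)^m$, up to logarithmic factors for each fixed $m$.

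## 1 Introduction

Gradient methods see the training data through averages over batches. For convex, Lipschitz, and smooth losses on real parameters, the division into batches does not affect the best achievable rate. Both gradient descent (GD) and stochastic gradient descent (SGD) are stable, and both attain the optimal statistical error [Hardt et al., 2016; Chen et al., 2018].

In low-precision training, the parameters at which gradients are evaluated lie on a grid. The effect on optimization error has been studied for particular algorithms [Li et al., 2017; Li and De Sa, 2019], and it can be described as an inexact oracle [Devolder et al., 2014]. There are also risk bounds for quantized linear regression [Zhang et al., 2026] and lower bounds for gradients transmitted with few bits [Kim, 2026].

Shin and Park [2026] showed that rounding also changes generalization. On fixed-point parameters, GD and SGD have different stability, and stochastic rounding introduces a dependence on the dimension. Their results concern four specific algorithms. They leave open how much accuracy *every* algorithm must lose at a given precision, and how this loss varies between full-batch and single-sample access.

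Such questions call for oracle lower bounds. The closest one is due to Amir et al. [2021]: on non-smooth losses, full-batch methods need $\Omega(\varepsilon^{-4})$ queries to reach excess risk $\varepsilon$. That obstruction disappears with polynomially many queries. We show that a grid creates an obstruction on smooth losses which persists for every polynomial number of queries, and which each additional batch removes only in part.

### 1.1 Our contributions

Let $\Delta$ be the grid spacing, $d$ the dimension, and $\rho=\Delta\sqrt d$. Our results are as follows (see also Table 1).

- With $m$ batches, stochastically rounded GD with staged weight decay has excess risk $O(m\rho^{2m/(m+1)}+m/\sqrt n)$ in every dimension (Theorem 1).
- For every $m$, no algorithm improves the exponent $2m/(m+1)$ (Theorem 2). This is our main result. It covers all rounding rules, momentum, adaptive step sizes, validation batches, and high-precision master weights.
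- These bounds determine the minimax risk (Corollary 3). To leading order, learning from $m$ batches takes $1+1/m$ times as many bits per weight as storing a solution of the same accuracy.
- Every $m$-batch algorithm faces a trade-off between training loss and generalization error (Theorem 4 and Corollary 5).

**Table 1.** Bounds for convex, Lipschitz, and smooth losses. Here $\varepsilon_g$ is the generalization error, $\eta$ the learning rate, and $T$ the number of steps. Our rows omit logarithmic factors.

| Algorithms | Reference | Bound |
|---|---|---|
| Best algorithm, real parameters | classical | excess risk $\asymp(mn)^{-1/2}$ |
| GD with stochastic rounding, $T=1$, $\rho/d\le\eta<\rho$ | Shin and Park [2026] | $\varepsilon_g\gtrsim\sqrt{\eta\rho}/n$ |
| GD with stochastic rounding, $\rho/d\le\eta<2$ | Shin and Park [2026] | $\varepsilon_g\lesssim\eta T/n+\sqrt{\eta\rho T}$ |
| Best $m$-batch algorithm on the grid | Corollary 3 | excess risk $\asymp\rho^{2m/(m+1)}+(mn)^{-1/2}$ |
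| Every $m$-batch algorithm with training loss $\varepsilon$, fixed $m$ | Corollary 5 | $\varepsilon_g\gtrsim(\rho^2/\varepsilon)^m$ |

Several of our tools come from earlier work. The upper bound adapts the localization of Feldman et al. [2020]; see also Wang et al. [2017]. Contaminating gradients with sample-dependent directions follows Amir et al. [2021], and hiding directions by a random rotation follows Woodworth and Srebro [2016]. Nearly orthogonal codes and the encoding of samples in an iterate appear in Feldman [2016], Schliserman et al. [2024], and Livni [2024]. The separation of a random subspace from the grid is in the spirit of Rudelson and Vershynin [2009]. Our main technical contribution is a loss, built from flows on a tree, on which each batch permits only one correction, however the algorithm combines its past answers.

## 2 Preliminaries

### 2.1 Notations and problem setup

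Let $\mathbb Z_\Delta=\{\Delta j:j\in\mathbb Z\}$, $[n]=\{1,\dots,n\}$, and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\lesssim,\gtrsim$ hide universal constants. We assume $\rho=\Delta\sqrt d\le1/2$ and write $b=\log_2(1/\rho)$. The root-mean-square coordinate of a unit vector is $2^b\Delta$, so $b$ measures the bits per weight.

### 2.2 Excess risk and generalization error

A *problem* consists of a distribution $\mathcal D$ and losses $f(\cdot;z):\mathbb R^d\to\mathbb R$ that are convex, $1$-Lipschitz, and $1$-smooth. We write $f(w;\mathcal D)$ for the population loss and $f(w;S)$ for the average over a dataset $S$. We require $f(\cdot;\mathcal D)$ to have a minimizer $w^*$ with $\|w^*\|\le1$. The problem is *realizable* if $f\ge0$ and $f(w^*;z)=0$ for all $z$.

For an output $\hat w$, the *excess risk* is $\mathbb E f(\hat w;\mathcal D)-f(w^*;\mathcal D)$. The *generalization error* is $\varepsilon_g=|\mathbb E[f(\hat w;\mathcal D)-f(\hat w;S)]|$.

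### 2.3 Batch algorithms on fixed-point parameters

The dataset $S$ consists of batches $S_1,\dots,S_m$, each containing $n$ independent samples from $\mathcal D$. An *$m$-batch algorithm* makes $T$ adaptive queries $(w,j)\in\mathbb Z_\Delta^d\times[m]$. Each query returns $f(w;S_j)$ and $\nabla f(w;S_j)$ exactly. The algorithm then outputs $\hat w\in\mathbb Z_\Delta^d$. Its randomness, memory, and internal arithmetic are unrestricted.

The dimension-free minimax risk is
$$\mathcal E_m(\rho,n,T)=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \text{excess risk},\qquad\text{where }\Delta=\rho/\sqrt d .$$

Stochastic rounding $\mathsf{SR}$ sends each coordinate to an adjacent grid value without bias. In particular, $\mathbb E\|\mathsf{SR}(x)-x\|^2\le\rho^2/4$.

## 3 Excess risk of $m$-batch algorithms

We begin with the algorithm. Let $x_0=0$, $T_0=\lceil10\rho^{-2}\ln(1/\rho)\rceil$, and
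$$\lambda_j=\max\{\rho^{2(m+1-j)/(m+1)},\,n^{-1/2}\}.$$
In stage $j\in[m]$, start from $x_{j-1}$, perform $T_0$ updates
$$w\leftarrow w-\mathsf{SR}\Big(\tfrac12\nabla f(w;S_j)+\tfrac{\lambda_j}2(w-x_{j-1})\Big),$$
and call the last iterate $x_j$. The output is $x_m$.

**Theorem 1.** *For all $m,n,d$ and every problem, this algorithm has excess risk at most*
$$(m+1)\rho^{2m/(m+1)}+9m/\sqrt n .$$

Stage $j$ ends within squared distance about $\rho^2/\lambda_j$ of a point that generalizes. The remaining error may depend on $S_j$ in a harmful way, but it is independent of the next batch. The next stage therefore faces a fresh learning problem of smaller radius. The proof is in Appendix A.

We next show that this use of the batches is optimal, even among algorithms that interleave and revisit them.

**Theorem 2.** *There is a universal constant $C_1$ such that the following holds whenever*
$$d\ge C_1T(n/\rho)^{400m}.\tag{1}$$
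*For every $m$-batch algorithm with $T$ queries, there is a realizable problem on which its excess risk is*
$$\gtrsim\rho^{2m/(m+1)}/(\log_2d)^{19}.$$

The exponent arises as follows. In a suitable embedding, a single smooth convex loss can imitate different convex losses at different grid points, provided that they differ by less than about $\rho^2$. We use this freedom to tilt each useful direction by an angle $\theta$, toward a vector specific to the batch that revealed it. If following the direction reduces the loss by $\varepsilon$, the tilt changes the loss by about $\varepsilon\theta^2$. We can therefore afford $\theta^2\approx\rho^2/\varepsilon$.

Only an unused batch can correct the resulting error, and its correction is tilted in turn. After $m$ batches an error of length $\theta^m$ remains, for which a smooth loss can charge $\theta^{2m}$. Setting $\varepsilon=\theta^{2m}$ gives $\varepsilon=\rho^{2m/(m+1)}$.

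The proof must overcome two difficulties. First, a loss $f(\cdot;z)$ does not know which batch contains $z$. We force useful queries to carry this information. Second, an algorithm can mix solutions from different batches, or magnify their differences to expose the tilt. We represent all such combinations as signed flows on a tree and control them by a maximum principle. The proof is in Appendix B.

**Corollary 3.** *For all $m,n\ge1$, $\rho\le1/2$, and $T\ge mT_0$, the risk $\mathcal E_m(\rho,n,T)$ equals*
$$\rho^{2m/(m+1)}+(mn)^{-1/2}$$
*up to a factor bounded by a universal polynomial in $\log(nT/\rho)$.*

Suppose that $n$ and $T$ are sufficiently large polynomials in $1/\varepsilon$. Then the precision needed for excess risk $\varepsilon$ is
$$b=\Big(1+\frac1m\Big)\cdot\frac12\log_2\frac1\varepsilon\ \pm\ O\Big(\log\log\frac1\varepsilon\Big),$$
whereas $\frac12\log_2(1/\varepsilon)$ bits suffice to store such a solution. Moreover, $\rho^{2m/(m+1)}=\rho^24^{b/(m+1)}$. Excess risk $\rho^2b^{O(1)}$ is therefore attainable exactly when $m=\Omega(b/\log b)$.

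## 4 Generalization error of $m$-batch algorithms

Theorem 2 does not reflect a difficulty in optimization. Rounding noise has variance $O(\rho^2)$, so the usual analysis of SGD on smooth losses shows that stochastically rounded GD reaches training loss $O(\rho^2)$ on realizable problems. Our next result shows that such accurate training can be harmful.

**Theorem 4.** *Assume (1), let $\Lambda=\log_2d$, and let $\rho^2\le\varepsilon\le\Lambda^{-19}\rho^{2m/(m+1)}$. For every $m$-batch algorithm with $T$ queries, there is a realizable problem on which, with probability at least $1/2$, both of the following hold:*

1. *$f(\hat w;\mathcal D)\ge\varepsilon$;*
2. *$f(\hat w;S)\ge\varepsilon$ or $f(\hat w;\mathcal D)\ge\big(\rho^2/(\Lambda^{19}\varepsilon)\big)^m$.*

**Corollary 5.** *In the setting of Theorem 4, suppose that an algorithm has expected training loss at most $\varepsilon/4$ on every realizable problem. Then, on some realizable problem,*
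$$\varepsilon_g\ge\tfrac18\big(\rho^2/(\Lambda^{19}\varepsilon)\big)^m.$$

Uniform stability bounds $\varepsilon_g$ from above, so it obeys the same lower bound. For fixed $m$, an algorithm that trains to loss $O(\rho^2)$ has worst-case generalization error at least $(\log d)^{-O(1)}$, whatever rounding rule it uses. The proofs are in Appendix B.

## 5 Discussions

**Limitations.** We have not optimized the exponents $19$ and $400$, so the lower bound is an asymptotic statement. Its dimension is polynomial for fixed $m$ and quasi-polynomial for $m\le b$. The hard losses depend on the grid, and the result does not predict the behavior of a particular model such as logistic regression. We also do not claim that the whole trade-off in Theorem 4 is tight.

**Extension to real-valued outputs.** Applying $\mathsf{SR}$ to a real output increases its expected loss by at most $\rho^2/8$. After subtracting this amount, Theorem 2 also applies to algorithms that return their high-precision weights.

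**Extension to other formats and batches.** Our proof uses a uniform grid and disjoint batches. We do not determine the rate for floating-point grids or for $m$ overlapping batches.

## 6 Conclusion

We characterized the minimax excess risk of gradient methods on fixed-point parameters for every number of batches. The rounding term is $\rho^{2m/(m+1)}$ up to logarithmic factors, and a simple variant of stochastically rounded GD attains it. Precision and access to separate batches can therefore be traded against each other, at a rate that no first-order algorithm can improve.

## References

- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.
- Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.
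- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming, 2014.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.
- H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.
- Z. Li, C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
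- M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. Communications on Pure and Applied Mathematics, 2009.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
- S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning. Cambridge University Press, 2014.
- J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.
- J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT, 2017.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
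- D. Zhang, X. Tang, Y. Liang, D. Zou. Scaling laws for precision in high-dimensional linear regression. arXiv:2602.19241, 2026.

## A Proof of Theorem 1

Write $F=f(\cdot;\mathcal D)$ and $e=\rho^{2m/(m+1)}$. Let $\hat x_j$ minimize $f(x;S_j)+\frac{\lambda_j}2\|x-x_{j-1}\|^2$ over $\mathbb R^d$. Then $\|\hat x_j-x_{j-1}\|\le1/\lambda_j$.

This objective is $\lambda_j$-strongly convex and $2$-smooth, so an exact gradient step of size $1/2$ contracts distances by $1-\lambda_j/2$. Since rounding is unbiased, consecutive iterates satisfy
$$\mathbb E\|w^+-\hat x_j\|^2\le(1-\lambda_j/2)\,\mathbb E\|w-\hat x_j\|^2+\rho^2/4 .$$
Using $\lambda_j\ge\rho^2$ and the definition of $T_0$, we get
$$\mathbb E\|x_j-\hat x_j\|^2\le\rho^5/\lambda_j^2+\rho^2/(2\lambda_j)\le\rho^2/\lambda_j .\tag{2}$$

Condition on the earlier stages. The stability bound for regularized empirical risk minimization [Shalev-Shwartz and Ben-David, 2014, Corollary 13.8] states that, for every fixed $y$,
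$$\mathbb EF(\hat x_j)\le F(y)+\frac{\lambda_j}2\|y-x_{j-1}\|^2+\frac4{\lambda_jn}.$$
Take $y=w^*$ for $j=1$ and $y=\hat x_{j-1}$ for $j\ge2$. We have $\lambda_1\le e+n^{-1/2}$ and $\rho^2\lambda_j/\lambda_{j-1}\le e$. Summing and using (2) gives
$$\mathbb EF(\hat x_m)-F(w^*)\le\frac{me}2+\frac{9m}{2\sqrt n}.$$

Smoothness implies $\|\nabla F(x)\|^2\le2(F(x)-F(w^*))$, and hence
$$F(x_m)-F(w^*)\le2\big(F(\hat x_m)-F(w^*)\big)+\|x_m-\hat x_m\|^2.$$
By (2), the last term has expectation at most $\rho^2/\lambda_m\le e$. This proves the theorem. ∎

## B Proofs of the lower bounds

We prove Theorem 4 in Appendix B.1 and derive the remaining statements in Appendix B.2.

### B.1 Proof of Theorem 4

**Parameters.** By (1), $\Lambda\ge400m\log_2(n/\rho)$. Taking $C_1$ large makes $\Lambda$ larger than any given universal constant, and we use this throughout to absorb constants. Set
$$\omega=\Lambda^{-2},\quad \chi=\Lambda^{-5m},\quad a=\Lambda^4\varepsilon,\quad \theta=\frac{\rho}{\sqrt{\Lambda a}},\quad a_1=\Lambda^{-11m}\theta^{2m},\quad \tau=\rho^3,$$
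$$\zeta=(\rho/n)^{5m},\quad \kappa=\zeta^3,\quad \gamma=\zeta^{11},\quad K=\lceil3\log_2(1/\zeta)\rceil,\quad \theta_k=2^{k-K}\theta\quad(2\le k\le K).$$
The assumed range of $\varepsilon$ gives
$$\theta^2\le\Lambda^{-5},\qquad \theta^{m+1}\ge\Lambda^{7(m+1)}\rho.\tag{3}$$
In particular, $\Lambda^{7(m+1)}\le1/\rho$ and $\tau\le a\le a_1$. Also, $K+1\le\Lambda$ and $2\zeta^3\theta\le\theta_2\le4\zeta^3\theta$.

**The tree.** Let $\mathcal D$ be uniform on $\mathcal Z=[Z]$, where $Z=\lceil n/\rho\rceil^2$. A *label* $I$ is a sequence of disjoint nonempty subsets of $\mathcal Z$. It records which samples have been used, and in what order. We write $|I|$ for its length, $z\in I$ if one of its sets contains $z$, and $IA$ for its extension by a set $A$.

The following rooted tree does not depend on the data. We denote by $r_v$ the length of the edge entering $v$.

- Each label $I$ has vertices $(I,0)$ and $(I,1)$. Unless $I$ covers $\mathcal Z$, it also has vertices $(I,2),\dots,(I,K)$.
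- Their parent is the root if $I=\emptyset$, and is $(I',K)$ if $I=I'A$. Their edge lengths are $\theta^{|I|}$, except that $r_{I,K}=\sqrt\omega\,\theta^{|I|}$.
- For each label $IA$ and $2\le k<K$, the vertex $(I,k)$ has a leaf child $(I,k,A)$ with edge length $\theta_k\theta^{|I|}$.

We also write $(I,K,A)$ for the leaf $(IA,0)$, and $u\preceq v$ if $u$ is a non-root vertex on the path from the root to $v$.

Let $\mathcal I$ consist of all non-root vertices and of additional indices $[I,z]$ with $z\notin I$, called *keys*. Let $e_i$ be the standard basis of $\mathbb R^{\mathcal I}$, and let $\bar e_{I,A}$ be the average of $e_{[I,z]}$ over $z\in A$.

A *flow* $\mu$ assigns a real mass to each leaf, and $\mu_v$ denotes the total mass at or below $v$. Let $\mathcal P$ be the set of nonnegative flows with total mass $|\mu|\le1$. For a leaf $\alpha$ and a flow $\mu$, put
$$q_\alpha=\sum_{v\preceq\alpha}r_ve_v,\qquad p(\mu)=\sum_\alpha\mu_\alpha q_\alpha=\sum_vr_v\mu_ve_v .$$
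Note that $\|q_\alpha\|_1\le2$.

**The embedding.** Let $d_0=\lceil\zeta^{-47}\rceil$. There are at most $(Z+1)^Z$ labels, so $\ln|\mathcal I|\le\zeta^{-2}$. Hoeffding's inequality for random sign vectors gives a matrix $B\in\mathbb R^{d_0\times\mathcal I}$ with unit columns whose pairwise inner products are at most $\gamma^2$ in absolute value.

Let $O:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry, and set $U=OB$. Since $\|Uy\|^2\ge\|y\|^2-\gamma^2\|y\|_1^2$, we have
$$\|Uy\|\ge\|y\|/2\quad\text{if $y$ has at most $2/\zeta$ nonzero entries.}\tag{4}$$

**Lemma 6.** *Let $c_0=10^{-4}$. With probability at least $0.9$,*
$$\operatorname{dist}(\delta,\operatorname{range}O)\ge c_0\min\{\|\delta\|,\rho\}\quad\text{for all }\delta\in\mathbb Z_\Delta^d\text{ with }\|\delta\|\le6.\tag{5}$$

**The part of the tree associated with a dataset.** Consider a dataset $S$ whose $mn$ samples are distinct. A label is *native* if each of its sets is a union of batches. The native leaves are $(I,0)$ and $(I,1)$ for native $I$, and $(I,k,A)$ for native $IA$. Their ancestors are also called native, and all other vertices are *foreign*.

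There are at most $(m+1)^m\le\Lambda^m$ native labels. A non-root native vertex has depth at most $m+1$ and edge length at least $\zeta^4$. Each vertex has at most $2^m\Lambda$ native children.

The *relevant* indices are the non-root native vertices and all keys $[I,z]$ with $I$ native. There are at most $1/\zeta$ of them. We call $S$ *flat* if $\|Ue_i\|_\infty\le\Lambda/\sqrt d$ for every relevant $i$. Each $Ue_i$ is uniform on the sphere, so a fixed $S$ fails to be flat with probability at most $2d\zeta^{-1}e^{-\Lambda^2/2}\le0.1$.

Let $V_S\subset\mathbb R^{\mathcal I}$ be the span of

- the vectors $q_\alpha$ for native leaves $\alpha$ not of the form $(I,1)$, and
- the vectors $q_{I,1}+\kappa\bar e_{I,S_j}$ for native $I$ and batches $S_j$ disjoint from $I$.

A grid point $w$ is *good for $S$* if $\|w\|\le3$ and $\|U^\top w-\bar x\|_\infty\le\gamma$ for some $\bar x\in V_S$. We will confine the algorithm to good points and to points of norm greater than $3$.

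**Reading batches from a query.** Given $w$, write $x=U^\top w$. For each label $IA$, define
$$s_{I,1,A}=\Big(\min_{z\in A}x_{[I,z]}-\max_{z\notin IA}(x_{[I,z]})_+-2\gamma\Big)_+,\qquad s_{I,k,A}=(x_{I,k,A}-\gamma)_+\quad(2\le k<K),$$
where an empty maximum is zero. Normalize these scores by
$$\pi_{I,k,A}=\frac{s_{I,k,A}}{\max\{\nu_k,\sum_{A'}s_{I,k,A'}\}},\qquad \nu_1=\zeta^5,\qquad \nu_k=\theta_k\theta^m\Lambda^{-6m}\quad(k\ge2).$$
We call $(I,k)$ *open* if $\sum_A\pi_{I,k,A}=1$. These weights depend on $w$ but not on $S$.

**Prescribed values and gradients.** For a flow $\mu$, put $y_{I,k}=\mu_{I,k}$ for $k<K$ and $y_{I,K}=\omega\mu_{I,K}$. Let $J_{I,1}=y_{I,0}-y_{I,1}$. For $2\le k\le K$, let
$$J_{I,k}=y_{I,k-1}-y_{I,k}+\sum_A\pi_{I,k-1,A}\big(\theta_{k-1}^2\mu_{I,k-1,A}-\theta_k^2\mu_{I,k,A}\big),$$
omitting the first term in parentheses when $k=2$. With $a_k=a$ for $k\ge2$, define
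$$\Phi_{w,z}(\mu)=\tau|\mu|+a(\omega/2-\mu_{\emptyset,0})_++\sum_{I\not\ni z}\sum_{k=1}^Ka_k(J_{I,k}-\chi)_+,$$
$$h(w;z)=\min_{\mu\in\mathcal P}\ \tfrac12\|w-Up(\mu)\|^2+\Phi_{w,z}(\mu).\tag{6}$$
The penalty $\Phi_{w,z}$ is convex in $\mu$. For a sample $z\notin I$, it pushes mass from $(I,0)$ through $(I,1),\dots,(I,K)$ into a longer label. Along the way, the edges that identify the new batches double in length at each step.

**Lemma 7.** *Let $w$ be good for $S$, and let $z\in\mathcal Z$.*

1. *The minimizer $\mu$ in (6) is unique and vanishes on foreign vertices.*
2. *Both $\mu$ and $h(w;z)$ depend on $z$ only through which batch, if any, contains $z$.*
3. *If $z\in I$ and $\mu_{I,1}>0$, then $(I,1)$ is open. Moreover, $\pi_{I,k,A}>0$ only for native $IA$.*
4. *If a native label $I$ contains all batches, then $\mu_{I,1}\le\chi$.*

For this minimizer, define
$$g=w-Up(\mu),\qquad \Pi=\kappa U\sum_I\mu_{I,1}\psi_I,\qquad \tilde g(w;z)=g-\Pi,$$
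where $\psi_I=e_{[I,z]}$ if $z\notin I$, and $\psi_I=\sum_A\pi_{I,1,A}\bar e_{I,A}$ if $z\in I$. These definitions do not refer to $S$. Parts 1–3 of Lemma 7 give the key property
$$\frac1n\sum_{z\in S_j}\tilde g(w;z)\in w-UV_S\qquad\text{for every }j.\tag{7}$$

Since the penalty in (6) depends on $w$, the function $h$ need not be convex. Nevertheless, its values agree with those of a convex function at all the grid points that matter.

**Lemma 8.** *Assume (5). There are a point $w^*$ with $\|w^*\|\le1$ and convex $8$-smooth functions $H(\cdot;z)$ with the following properties. Each $H(\cdot;z)$ has minimum value $2\tau$, attained at $w^*$. Whenever $w$ is good for some flat dataset,*
$$H(w;z)=h(w;z)\quad\text{and}\quad\nabla H(w;z)=\tilde g(w;z).$$

**The loss.** Define
$$\Gamma(w)=\begin{cases}10\|w\|^2-11,&\|w\|\le3,\\ 60\|w\|-101,&\|w\|>3,\end{cases}\qquad \operatorname{smax}(s,t)=\begin{cases}\max\{s,t\},&|s-t|\ge1,\\ \frac{s+t}2+\frac{(s-t)^2+1}4,&|s-t|<1.\end{cases}$$
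Both functions are convex and smooth. The second is nondecreasing in each argument and is at least $\max\{s,t\}$. Set
$$C_0f(w;z)=\begin{cases}\operatorname{smax}(H(w;z)-2\tau,\ \Gamma(w)),&\|w\|\le3,\\ \Gamma(w),&\|w\|>3.\end{cases}$$
On the sphere of radius $3$, we have $H-2\tau\le64$ and $\Gamma=79$, so the two formulas agree near that sphere. Hence $f$ is convex, and it is $1$-Lipschitz and $1$-smooth for a universal constant $C_0$. Since $\Gamma(w^*)\le-1$, the problem is realizable.

The last two lemmas show that the algorithm reaches only good points inside the ball, and that these points have large loss.

**Lemma 9.** *Fix $S$. Suppose a procedure knows the restriction of $O$ to $BV_S$ and adaptively chooses at most $T+1$ grid points of norm at most $3$, learning $O^\top w$ after each choice $w$. With probability at least $0.9$, all its points are good for $S$.*

**Lemma 10.** *If $w$ is good for $S$, then $h(w;z)\ge a\omega/10$ for every $z\notin S$. Moreover, either $h(w;z)\ge a_1\omega/10$ for every $z\notin S$, or $h(w;S)\ge a\omega/(10m)$.*

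**Completing the proof.** We simulate the algorithm, treating its output as one more query. At a point of norm greater than $3$, we answer using $\Gamma$. At a good point, we compute the answer from $h$ and $\tilde g$ by the chain rule. At any other point, we abort. This simulation is defined for every $O$.

The problem (6) depends on $O$ only through $O^\top w$. The coefficients in the chain rule are constant within each batch by Lemma 7. By (7), the simulation can therefore be run with the information allowed in Lemma 9.

The samples are distinct with probability at least $1-(mn)^2/Z\ge0.9$. Hence, with probability at least $0.6$, they are distinct, (5) holds, $S$ is flat, and the simulation does not abort. Fix an $O$ satisfying (5) for which this event has conditional probability at least $1/2$, and build $f$ from it. On this event, the simulation is the actual run on $f$.

If $\|\hat w\|>3$, every loss is at least $79/C_0\ge\varepsilon$, and both conclusions hold. Otherwise $\hat w$ is good, and $f(\hat w;z)\ge(h(\hat w;z)-2\tau)/C_0$. At least half of $\mathcal Z$ lies outside $S$. Since $a\omega=\Lambda^2\varepsilon$, $m\le\Lambda$, and $\tau\le\varepsilon$, Lemma 10 gives $f(\hat w;\mathcal D)\ge\varepsilon$. It also gives either $f(\hat w;S)\ge\varepsilon$ or
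$$f(\hat w;\mathcal D)\ge\Lambda^{-3}a_1=\Lambda^{-11m-3}\Big(\frac{\rho^2}{\Lambda^5\varepsilon}\Big)^m\ge\Big(\frac{\rho^2}{\Lambda^{19}\varepsilon}\Big)^m .$$
This proves Theorem 4. ∎

#### B.1.1 Proof of Lemma 6

Let $P$ project onto a random $k$-dimensional subspace, and let $u$ be a unit vector. For $\beta<1$, we have $\mathbb P(\|Pu\|^2\le\beta k/d)\le(e\beta)^{k/2}$ [Dasgupta and Gupta, 2003, Lemma 2.2]. Taking $k=d-d_0\ge d/2$ gives, for fixed $\delta\ne0$,
$$\mathbb P\big(\operatorname{dist}(\delta,\operatorname{range}O)\le t\|\delta\|\big)\le(3t)^{d-d_0}.$$
By comparing volumes, at most $(7s)^d$ grid points have norm at most $s\rho$, for any $s\ge1$.

Let shell $0$ consist of the points with $0<\|\delta\|\le2\rho$, and shell $j\ge1$ of those with $2^j\rho<\|\delta\|\le2^{j+1}\rho$. Only shells with $2^j\le6/\rho$ matter. The probability that (5) fails in shell $j$ is at most
$$(14\cdot2^j)^d(3c_02^{-j})^{d-d_0}\le(588c_0)^{d/2}(6/\rho)^{d_0}\le2^{-d}.$$
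There are fewer than $d$ such shells, so a union bound proves the lemma. ∎

#### B.1.2 Proof of Lemma 7

Let $\bar x\in V_S$ witness that $w$ is good. Its tree coordinates equal $p(\xi)$ for a signed flow $\xi$ that vanishes on foreign vertices. For native $I$, its key coordinates $\bar x_{[I,z]}$ are constant on each batch, vanish outside $S$, and sum to $\kappa\xi_{I,1}$. For other labels they vanish.

*Step 1: the weights.* Suppose $IA$ is not native. For $k\ge2$, we have $|x_{I,k,A}|\le\gamma$. For $k=1$, either $\bar x_{[I,z]}=0$ for some $z\in A$, or $A$ splits a batch. In each case $s_{I,k,A}=0$.

We next show that
$$\xi_{I,1}\ge\zeta\ \Rightarrow\ (I,1)\text{ is open},\qquad \xi_{I,k,A}\ge2\Lambda^{-6m}\ \Rightarrow\ (I,k)\text{ is open}\quad(2\le k<K).\tag{8}$$
In the first case, the largest key coordinate of $\bar x$ at $I$ is at least $\kappa\zeta/(mn)$. These coordinates take at most $m+1$ nonnegative values, including zero. Two consecutive values thus differ by at least $\kappa\zeta/(m^2n)$. The set above this gap has score at least $\zeta^4/(m^2n)-4\gamma\ge\nu_1$. In the second case, $s_{I,k,A}\ge2\nu_k-2\gamma\ge\nu_k$.

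*Step 2: a restricted penalty.* In the double sum defining $\Phi_{w,z}$, keep only the terms for which $I$ is native and either $k=1$ or $(I,k-1)$ is open. Let $\mu$ be any minimizer of the resulting objective over all of $\mathcal P$.

For each kept term,
$$J_{I,k}=\theta^{-2|I|}\langle q^--q^+,p(\mu)\rangle,$$
where $q^-$ and $q^+$ are convex combinations of the vectors $q_\alpha$ of native leaves. Indeed, for $k=1$ they are $q_{I,0}$ and $q_{I,1}$. For $k\ge2$ they are the $\pi_{I,k-1}$-averages of $q_{I,k-1,A}$ and $q_{I,k,A}$, reading $q_{I,1,A}$ as $q_{I,1}$. Also, $\mu_{\emptyset,0}=\langle q_{\emptyset,0},p(\mu)\rangle$.

By the subgradient optimality condition, $\mu$ remains a minimizer when each positive part $(t)_+$ is replaced by $ct$ for a suitable $c\in[0,1]$. Up to a constant, these linear terms sum to $\langle p(\xi)-p(\xi'),p(\mu)\rangle$ for a signed flow $\xi'$ that vanishes on foreign vertices. The leaf $(\emptyset,0)$ occurs in no $q^+$, and every other leaf occurs in $q^+$ for at most one term. Hence
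$$\xi'_\alpha\le\xi_\alpha+a_1\theta^{-2m}=\xi_\alpha+\Lambda^{-11m},\qquad\text{and}\qquad \xi'_{I,1}=\xi_{I,1}\ \text{ if }z\in I.\tag{9}$$

Put $D=\mu-\xi'$ and $\varphi(v)=\sum_{u\preceq v}r_u^2D_u$. The derivative of the linearized objective in a leaf mass $\mu_\beta$ equals $\tau+\varphi(\beta)$, up to an error of at most $\|q_\beta\|_1(\gamma+2\gamma^2)\le3\gamma$.

Suppose $\mu_\alpha>0$. We may delete mass from $\alpha$ or move it to any other leaf. Optimality therefore gives
$$\varphi(\alpha)\le-\tau+3\gamma\le-2\rho^4,\qquad \varphi(\alpha)\le\varphi(\beta)+6\gamma\quad\text{for every leaf }\beta.\tag{10}$$

*Step 3: a maximum principle.* We show that (10) implies
$$\mu_\alpha\le\xi'_\alpha-\zeta.\tag{11}$$
Note that $D\ge0$ on foreign vertices. The squared edge lengths on the path to $\alpha$ sum to at most $2$, so some $v\preceq\alpha$ has $D_v\le-\rho^4$.

Suppose that $v\prec\alpha$ and $D_v\le-t$, where $t\ge\zeta$. Let $\bar r$ be the largest edge length among the children of $v$. Every child has squared edge length at least $\omega\bar r^2$. The squared lengths along any downward path from $v$ sum to at most $2\bar r^2$.

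Some native child $u$ has $D_u\le-t/(2^m\Lambda)$. Continuing downward through vertices with negative $D$, we reach a leaf $\beta$ with
$$\varphi(\beta)-\varphi(v)\le-\frac{\omega\bar r^2t}{2^m\Lambda}\le-4\rho\bar r^2t .$$
Since $\bar r\ge\zeta^4$, we have $6\gamma\le2\rho\bar r^2t$. Then (10) gives $\varphi(\alpha)-\varphi(v)\le-2\rho\bar r^2t$. Thus some $v'$ with $v\prec v'\preceq\alpha$ has $D_{v'}\le-\rho t$.

Every vertex found in this way is native, so its depth is at most $m+1$. We therefore reach $\alpha$ after at most $m$ repetitions, with $t\ge\rho^{m+4}\ge\zeta$ throughout. This proves (11). In particular, $\mu$ vanishes on foreign vertices.

*Step 4: the omitted terms vanish.* If $I$ is not native, then $J_{I,k}=0$. Suppose that $I$ is native, $k\ge2$, and $J_{I,k}>\chi$. Since $J_{I,k}\le2\mu_{I,k-1}$, some native leaf $\alpha\succeq(I,k-1)$ has $\mu_\alpha\ge2^{-m-1}\chi$. By (9) and (11), $\xi_\alpha\ge2\Lambda^{-6m}\ge\zeta$. Then $(I,k-1)$ is open by (8).

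Every omitted term therefore vanishes at every minimizer of the restricted objective. These terms are nonnegative, so the two objectives have the same minimum and the same minimizers. By (4), the objective is strictly convex on flows supported on native vertices. This proves part 1.

The restricted objective depends on $z$ only through its membership in native labels, which proves part 2. Part 3 follows from Step 1, (9), and (11). If a native $I$ contains all batches, then $\xi_{I,1}=0$, so (9) and (11) give part 4. ∎

#### B.1.3 Proof of Lemma 8

We use the interpolation theorem of Taylor et al. [2017]. Finitely many triples $(w_i,h_i,g_i)$ are points, values, and gradients of a convex $8$-smooth function if and only if
$$h_j\ge h_i+\langle g_i,w_j-w_i\rangle+\tfrac1{16}\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{12}$$

Fix $z$. Let $w$ and $w'$ be good for two flat datasets, possibly different, and mark the quantities at $w'$ by primes. Write $\Phi=\Phi_{w,z}$, $p=p(\mu)$, $\delta=w'-w$, and $G=\|g-g'\|$.

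*Step 1: the effect of the grid.* Since $g'-g\in\delta+\operatorname{range}O$, (5) gives
$$G\ge c_0\min\{\|\delta\|,\rho\},\qquad\text{and hence}\qquad\|\delta\|\le\frac{6G}{c_0\rho}.\tag{13}$$
Let $X$ be the maximum of $|\langle Ue_i,\delta\rangle|$ over the indices relevant to either dataset. A grid vector satisfies $\|\delta\|_1\le\|\delta\|^2/\Delta$. By flatness,
$$X\le\Lambda\|\delta\|^2/\rho\le G^2/\rho^4.\tag{14}$$
For each $(I,k)$, at most $2^{m+1}$ scores are nonzero at $w$ or $w'$, and each changes by at most $2X$. The normalization is $(2/\nu_k)$-Lipschitz in $\ell_1$. Therefore
$$\|\pi_{I,k}-\pi'_{I,k}\|_1\le\Lambda^mX/\nu_k.\tag{15}$$

*Step 2: changing the penalty.* Each leaf mass appears at most twice in the sums involving $\pi$. Thus, uniformly on $\mathcal P$,
$$|\Phi-\Phi'|\le2a\max_{I,k,A}\theta_k^2\,|\pi_{I,k-1,A}-\pi'_{I,k-1,A}|.$$
This is at most $2a\theta^2=2\rho^2/\Lambda$. We also have $\theta_k^2/\nu_{k-1}\le2\Lambda^{6m}\theta^{1-m}$ for $2\le k\le K$. By (14), (15), and (3), the same quantity is at most
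$$4\Lambda^{7m}\frac{\rho}{\theta^{m+1}}\|\delta\|^2\le4\Lambda^{-7}\|\delta\|^2 .$$
Together with (13), these two bounds give $|\Phi-\Phi'|\le G^2/8$.

Optimality in (6) gives
$$\Phi(\tilde\mu)\ge\Phi(\mu)+\langle g,U(p(\tilde\mu)-p)\rangle\quad\text{for all }\tilde\mu\in\mathcal P.\tag{16}$$
Take $\tilde\mu=\mu'$ and use $U(p'-p)=\delta+g-g'$. We obtain
$$h'\ge h+\langle g,\delta\rangle+\tfrac38G^2.\tag{17}$$

*Step 3: adding the keys.* By (14), $|\langle\Pi,\delta\rangle|\le\kappa X\le G^2/8$. Moreover,
$$\|\Pi-\Pi'\|\le\kappa\sum_I|\mu_{I,1}-\mu'_{I,1}|+\kappa\max_I\|\pi_{I,1}-\pi'_{I,1}\|_1 .$$
By (4) and (13), the first term is at most $4\kappa\Lambda^m\theta^{-m}(\|\delta\|+G)\le G/2$. By (14) and (15), the second is at most
$$\kappa\min\{2,\Lambda^mX/\nu_1\}\le\kappa\sqrt{2\Lambda^mX/\nu_1}\le G\sqrt{2\Lambda^m\zeta/\rho^4}\le G/2 .$$
Hence $\|\tilde g-\tilde g'\|\le2G$, and (17) implies (12) for the prescribed gradients.

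*Step 4: the common minimizer.* Define $\mu^*$ by $\mu^*_{\emptyset,k}=\omega/2$ for $k<K$ and $\mu^*_{\emptyset,K}=1/2$. For each $k\ge2$, spread this mass equally over the $Z$ leaves $(\emptyset,k,\{z'\})$. Then $\mu^*\in\mathcal P$, and $w^*=Up(\mu^*)$ has norm at most $\|p(\mu^*)\|_1\le1$.

At $\mu^*$, every $J_{I,k}$ is at most $1/Z\le\chi$. Thus $\Phi(\mu^*)\le\tau$ for every $w$ and $z$, and (16) gives
$$\tau\ge h+\langle g,w^*-w\rangle+\tfrac12\|g\|^2 .$$
Since $\|\Pi\|\le\kappa$, it follows that
$$2\tau\ge h+\langle\tilde g,w^*-w\rangle+\tfrac1{16}\|\tilde g\|^2.$$

The reverse condition is $h\ge2\tau+\|\tilde g\|^2/16$. It suffices to show $\Phi(\mu)+\frac38\|g\|^2\ge3\tau$, which is immediate if $\|g\|\ge c_0\rho$. Otherwise, (5) gives $\|w\|<\rho$, and (4) gives $\mu_{\emptyset,0}\le4\rho\le\omega/4$. In that case $\Phi(\mu)\ge a\omega/4\ge3\tau$.

Thus (12) also holds after adding the triple $(w^*,2\tau,0)$. There are finitely many good points, so the interpolation theorem proves the lemma. ∎

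#### B.1.4 Proof of Lemma 9

Let $W=BV_S$. Condition on $O|_W$ and on the randomness of the procedure. Then $O_2=O|_{W^\perp}$ is a uniformly random isometry into $(OW)^\perp$.

Apply Gram–Schmidt to the projections of the chosen points onto $(OW)^\perp$, obtaining $u_1,u_2,\dots$. Each $u_t$ is determined by the vectors $O_2^\top u_s$ with $s<t$. Given these vectors, the law of $O_2$ is invariant under the orthogonal maps of $(OW)^\perp$ that fix $u_1,\dots,u_{t-1}$. Since $\|O_2\|_F^2\le d_0$,
$$\mathbb E\sum_t\|O_2^\top u_t\|^2\le\frac{(T+1)d_0}{d-d_0-T}\le\frac{\gamma^2}{360},$$
where we used $d\ge T\zeta^{-80}$. By Markov's inequality, with probability at least $0.9$, every chosen point satisfies
$$\|O_2^\top w\|^2\le9\sum_t\|O_2^\top u_t\|^2\le\gamma^2/4.$$

For such a point, write $O^\top w=B\bar x+u$ with $\bar x\in V_S$, $\|B\bar x\|\le3$, and $\|u\|\le\gamma/2$. By (4), $\|\bar x\|_1\le6/\zeta$. Therefore
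$$\|U^\top w-\bar x\|_\infty\le6\gamma^2/\zeta+\gamma/2\le\gamma,$$
so $w$ is good. ∎

#### B.1.5 Proof of Lemma 10

By Lemma 7, all $z\notin S$ share one minimizer $\mu$. For this flow, set
$$E_*=(\omega/2-y_{\emptyset,0})_+,\qquad E_I=\sum_{k=1}^K(y_{I,k-1}-y_{I,k})_+,\qquad E=E_*+\sum_{I\text{ native}}E_I .$$

We first bound $E$ from below. Let $P_i=\sum_{|I|=i}\mu_{I,K}$. No native label has length $m+1$, so $P_m=0$. For native $I$ and $k<K$, we have $\mu_{I,k}\le\omega\mu_{I,K}+E_I$. Conservation of mass then gives
$$P_{i-1}\le(1+K\omega)P_i+K\sum_{I\text{ native},\,|I|=i}E_I .$$
Since $mK\omega\le1$, it follows that $P_0\le3KE$. Hence
$$\omega/2\le E_*+E_\emptyset+\omega P_0\le2E,$$
and so $E\ge\omega/4$.

The offsets $\chi$ at native labels sum to at most $\Lambda^mK\chi\le\Lambda^{-3}$. The terms involving $\pi$ have total absolute value at most $2\theta^2$. For $z\notin S$, we conclude that
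$$h(w;z)\ge a(E-\Lambda^{-3}-2\theta^2)\ge a\omega/10 .$$

For the second assertion, write $E=E'+E''$, where $E''$ collects the native labels that contain all batches.

Suppose $E''\ge\omega/8$. For each of these labels, Lemma 7 gives $y_{I,1}\le\chi$ and $y_{I,k}=0$ for $k\ge2$. Thus $E_I\le(J_{I,1}-\chi)_++2\chi$. For every $z\notin S$,
$$h(w;z)\ge a_1(E''-2\Lambda^m\chi)\ge a_1\omega/10 .$$

Otherwise $E'\ge\omega/8$. Let $\mu^j$ be the minimizer for batch $j$. The vertices $(I,k)$ with $k<K$ carry total mass at most $1$, so every penalty lies in $[0,4a_1]$ on $\mathcal P$. Adding (16) for the two minimizers gives
$$\|U(p(\mu^j)-p(\mu))\|^2\le8a_1.$$
By (4), each $y_{I,k}$ changes by at most $6\sqrt{a_1}\,\theta^{-m}\le\chi$ when $\mu$ is replaced by $\mu^j$.

Each label counted in $E'$ omits some batch, so its terms occur in the penalty of that batch. Therefore
$$\sum_{j=1}^mh(w;S_j)\ge a\big(E'-m(\chi+3\Lambda^mK\chi+2\theta^2)\big)\ge a\omega/10 .$$
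Dividing by $m$ proves the lemma. ∎

### B.2 Proofs of Theorem 2 and Corollaries 3 and 5

**Theorem 2.** If $\Lambda^{-19}\rho^{2m/(m+1)}\ge\rho^2$, apply part 1 of Theorem 4 with $\varepsilon=\Lambda^{-19}\rho^{2m/(m+1)}$.

Otherwise, let $f(w;z)=\phi(\|w-(\Delta/2,\dots,\Delta/2)\|)$, where $\phi(t)=t^2/2$ for $t\le1$ and $\phi(t)=t-1/2$ for $t>1$. This problem is realizable. In every dimension, each grid point has loss at least $\rho^2/8$, which suffices. ∎

**Corollary 3.** For the upper bound, form $m'=\min\{m,\lceil b\rceil\}$ groups of $\lfloor m/m'\rfloor$ batches, and apply Theorem 1 to the groups. This uses at most $mT_0$ queries, and each group has at least $mn/(2m')$ samples. Since $\rho^{2m'/(m'+1)}\le4\rho^{2m/(m+1)}$, the excess risk is
$$\lesssim b^{3/2}\big(\rho^{2m/(m+1)}+(mn)^{-1/2}\big).$$

For the lower bound with $m\le b$, apply Theorem 2 with the smallest $d$ satisfying (1). Then $\log d\lesssim\log^2(nT/\rho)$. For $m>b$, we have $\rho^{2m/(m+1)}\le4\rho^2$, so the bound $\rho^2/8$ above suffices.

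The term $(mn)^{-1/2}$ is the classical two-point bound. Take $d=1$ and $f(w;z)=(zw+\phi(w))/2$ for $z\in\{-1,1\}$, where now $\phi$ is even and $\phi'(w)=\min\{1,2(w-1/2)_+\}$ for $w\ge0$. Let $\mathbb Ez=\pm c/\sqrt{mn}$ for a small constant $c$. By Pinsker's inequality, the sign is misidentified with constant probability, and this costs $\gtrsim(mn)^{-1/2}$. ∎

**Corollary 5.** Put $R=(\rho^2/(\Lambda^{19}\varepsilon))^m$. The range of $\varepsilon$ gives $R\ge2\varepsilon$. On the problem of Theorem 4, Markov's inequality gives $\mathbb P(f(\hat w;S)\ge\varepsilon)\le1/4$. Hence $f(\hat w;\mathcal D)\ge R$ with probability at least $1/4$, and
$$\varepsilon_g\ge R/4-\varepsilon/4\ge R/8 .$$
This proves the corollary. ∎
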